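# ON THE INDIVIDUAL CONVERGENCE RATES OF DENSITY ESTIMATES AT A RANDOM POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C_{k\alpha}$ be the family of densities on $R^m$ whose partial derivatives of order $k$ are bounded by $\alpha$, and let $r=k/(2k+m)$. Chen proved that no estimator of $f(0)$ has error $o_P(n^{-r})$ for each $f\in C_{k\alpha}$. We ask what happens when $0$ is replaced by a random point with a known law $\mu$. Call $\mu$ *$k$-linked* if it is absolutely continuous with respect to the leading coefficients of an integration by parts formula of order $k$. For all $k$, $m$ and $\mu$ we prove a dichotomy in the sense of Baire category. If $\mu$ is $k$-linked, one estimator has mean square error $o(n^{-2r})$ at a generic $f$. Otherwise every estimator fails to have error $o_P(n^{-r})$ at a generic $f$. When $\mu$ is absolutely continuous with respect to a doubling measure of full support, the first alternative holds at every $f$. Without this assumption it need not. For $m\ge2$ and every $k_0$, there is a $\mu$ for which Chen's theorem holds exactly at the orders $k<k_0$.

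## § 1. Main Results and Their Consequences

Suppose that $X_1,\dots,X_n$ are independent observations with a common density $f$ on $R^m$. For an integer $k\ge1$ write $D^kf=(\partial^\nu f)_{|\nu|=k}$, $|D^kf|=\max_\nu|\partial^\nu f|$ and $\|D^kf\|=\operatorname{ess\,sup}|D^kf|$. Let $C_{k\alpha}$ consist of the densities whose partial derivatives of order $k-1$ are Lipschitz, with $\|D^kf\|\le\alpha$. Put $r=k/(2k+m)$. An estimator is a Borel function $\gamma_n(x)=\gamma_n(X_1,\dots,X_n,x)$.

Farrell [2] showed that $f(0)$ cannot be estimated faster than $n^{-r}$ uniformly over this family. Chen [1] removed the uniformity.

**Theorem.** (Chen) *No estimator sequence satisfies $n^r(\gamma_n(0)-f(0))\to0$ in probability for each $f\in C_{k\alpha}$.*

Integrated error behaves in the opposite way. Brown, Low and Zhao [3] showed that over a Sobolev class one estimator can beat the minimax rate at every fixed function. Cai and Low [4] studied superefficiency between these two losses, by integrating the error over shrinking intervals.

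Here we join the two cases differently. Let $\mu$ be a known probability measure on $R^m$, and let $Z$ have law $\mu$ and be independent of the sample. Consider the property

$$n^r(\gamma_n(Z)-f(Z))\longrightarrow0\quad\text{in probability}, \tag{1}$$

and the stronger property

$$R_n(f):=E_f\int(\gamma_n-f)^2\,d\mu=o(n^{-2r}). \tag{2}$$

We say that *Chen's theorem holds for $(\mu,k)$* if no estimator sequence satisfies (1) for each $f\in C_{k\alpha}$. For which $\mu$ does it hold, and does the answer depend on $k$? We have not found this question in the literature.

**Definition.** A *relation of order $k$* is a family of finite signed Borel measures $T_\nu$, $|\nu|\le k$, such that

$$\sum_{|\nu|\le k}\int\partial^\nu u\,dT_\nu=0\quad\text{for all }u\in C_c^\infty(R^m). \tag{3}$$

Write $T=(T_\nu)_{|\nu|=k}$ for its leading part and $|T|=\sum_{|\nu|=k}|T_\nu|$. The measure $\mu$ is *$k$-linked* if $\mu\ll|T|$ for some relation of order $k$.

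With the $L^1$ distance, $C_{k\alpha}$ is a complete metric space. A property holds for *generic* $f$ if it fails only on a meagre set.

**Theorem 1.** *Let $k,m\ge1$, $\alpha>0$, and let $\mu$ be any probability measure on $R^m$.*

(i) *If $\mu$ is $k$-linked, there is an estimator sequence with $\sup_{C_{k\alpha}}R_n(f)=O(n^{-2r})$ which satisfies (2) for generic $f\in C_{k\alpha}$.*

(ii) *If $\mu$ is not $k$-linked, then for every estimator sequence (1) fails for generic $f\in C_{k\alpha}$. In particular, Chen's theorem holds for $(\mu,k)$.*

Let $B(x,h)$ denote the closed ball. We call a locally finite measure $\lambda$ *doubling* if $0<\lambda(B(x,2h))\le C\lambda(B(x,h))$ for all $x\in R^m$ and $0<h\le1$. Such a measure has full support, but may be singular.

**Theorem 2.** *Suppose that $\mu$ is absolutely continuous with respect to a doubling measure. If $\mu$ is $k$-linked, the estimator of Theorem 1(i) satisfies (2) for each $f\in C_{k\alpha}$. Hence Chen's theorem holds for $(\mu,k)$ if and only if $\mu$ is not $k$-linked.*

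A *form* will mean a real homogeneous polynomial on $R^m$.

**Theorem 3.** *Let $m\ge2$ and let $\Xi$ be a finite nonempty subset of $\mathbb Z^m\setminus\{0\}$. There is a singular probability measure $\mu$, absolutely continuous with respect to a doubling measure, with the following property. For every $k$, Chen's theorem fails for $(\mu,k)$ if and only if some nonzero form of degree $k$ vanishes on $\Xi$.*

**Theorem 4.** *For $m=2$ there is a 2-linked measure $\mu$ such that Chen's theorem holds for $(\mu,2)$.*

Thus the doubling assumption cannot be dropped from Theorem 2. For $k$-linked measures outside that assumption, Theorem 1 settles the generic problem, but we give no criterion for the problem with "each $f$".

We note three consequences.

1. A measure with an atom is never $k$-linked (Lemma 1). So Theorem 1(ii) contains Chen's theorem. (In [1] the bound $\alpha$ is strict. This is immaterial, since our criteria do not involve $\alpha$.) Absolutely continuous measures are $k$-linked, as one sees by integrating by parts against a Gaussian density. For $m=1$ there are no others, by Lemma 1. On the line, therefore, Chen's theorem holds exactly when $\mu$ is not absolutely continuous.

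2. For $m\ge2$ the answer depends on $k$, and *every threshold occurs*. Given $k_0$, let $d$ be the dimension of the space of forms of degree $k_0-1$. Choose $d$ nonzero integer points such that no nonzero form of this degree vanishes at all of them. The same is then true in lower degrees. By counting dimensions, some nonzero form of degree $k_0$ does vanish at all of them. So Theorem 3 gives a $\mu$ for which Chen's theorem holds exactly when $k<k_0$.

3. The gain in (2) has no rate. For every $\mu$, every estimator sequence and all constants $t_n\ge0$ with $\liminf n^rt_n=0$,
$$P_f(|\gamma_n(Z)-f(Z)|\le t_n)\to1\quad\text{fails for generic }f\in C_{k\alpha}. \tag{4}$$
This is an individual lower bound of the kind studied in [5]. It shows that Theorem 1 of [1] extends to every $\mu$, although the theorem quoted above, which is Theorem 2 of [1], does not.

For $k=1$, a relation is a one-dimensional normal current. By the work of Smirnov [6] and of Alberti and Marchese [7], $\mu$ is 1-linked exactly when it gives no mass to purely unrectifiable sets, that is, to Borel sets meeting every Lipschitz curve in zero length. We do not use this fact. It shows that rectifiability is the wrong criterion at higher orders: for $k_0\ge2$, the measures in 2 are carried by purely unrectifiable sets, and yet Chen's theorem fails for them at all orders $k\ge k_0$.

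Several of our tools are borrowed. The duality in Lemma 2 is a higher order version of the one used for tangent spaces to measures [8, 9]. The use of continuity points of a derivative follows Kirchheim [10]. Blowing up a differential constraint on a measure is the method of De Philippis and Rindler [11]. We also use Assouad's cube [12], Lepskii's selection rule [13] and Riesz products [14].

## § 2. Proof of Theorem 1(ii)

Convolve a function $g$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $k$. By Taylor's formula, for $|\nu|<k$ and $h>0$,

$$\sup|\partial^\nu g|\le C\big(h^{-m-|\nu|}\|g\|_1+h^{k-|\nu|}\|D^kg\|\big).$$

Hence all members of $C_{k\alpha}$ are bounded by one constant $M$. Also, $L^1$ convergence in $C_{k\alpha}$ implies uniform convergence of all derivatives of order less than $k$, and $C_{k\alpha}$ is closed in $L^1$.

Let $\mathscr S$ be the set of smooth, strictly positive densities with $\|D^kf\|<\alpha$. It is dense in $C_{k\alpha}$: convolve with a narrow Gaussian density and then dilate slightly.

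**Lemma 1.** (a) *A $k$-linked measure is $(k+1)$-linked.*

(b) *If $\mu$ is not $k$-linked, there is a compact set $E$ with $\mu(E)>0$ such that $\mu|_E$ is singular to $|T|$ for every relation of order $k$.*

(c) *Suppose that no nonzero form of degree $k$ vanishes on the finite set $\Xi\subset R^m$. Let $E$ be a Borel set such that $\{\xi\cdot x:x\in E\}$ is Lebesgue null for each $\xi\in\Xi$. Then $|T|(E)=0$ for every relation of order $k$.*

*Proof.* (a) Apply (3) to $\partial_1u$.

(b) Let $A_T$ be the set where the part of $T$ that is absolutely continuous with respect to $\mu$ has nonzero density. Choose relations $T^{(i)}$ such that $A=\bigcup_iA_{T^{(i)}}$ has the largest possible $\mu$-measure. Scale them so that the total masses of all their components are summable.

Let $T=\sum t_iT^{(i)}$, with $t_i$ independent and uniform on $[0,1]$. At $\mu$-almost every point of $A$, the density of $T$ is nonzero with probability one. By Fubini's theorem, $A_T=A$ up to a $\mu$-null set for some choice of the $t_i$. Since $\mu$ is not $k$-linked, $\mu(A)<1$. By maximality, any compact set of positive measure outside $A$ will serve as $E$.

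(c) We may assume that $E$ is compact. Fix $\xi\in\Xi$ and put $A=\{\xi\cdot x:x\in E\}$. Take smooth $w_j$ with $0\le w_j\le1$ and a common compact support, converging pointwise to $1_A$. Let $v_j$ be the $k$-fold primitive of $w_j$ that vanishes near $-\infty$. Since $\int w_j\to0$, the derivatives of $v_j$ of order less than $k$ tend to zero locally uniformly.

Apply (3) to $\varphi(x)v_j(\xi\cdot x)$, with $\varphi\in C_c^\infty$. In the limit,

$$\sum_{|\nu|=k}\xi^\nu\int\varphi(x)1_A(\xi\cdot x)\,dT_\nu=0.$$

So $\sum_{|\nu|=k}\xi^\nu T_\nu$ vanishes on the subsets of $E$. The vectors $(\xi^\nu)_{|\nu|=k}$, $\xi\in\Xi$, span the whole space, and therefore $T|_E=0$. ∎

The next lemma says that on an unlinked set the derivatives of order $k$ can be made small at almost no cost.

**Lemma 2.** *Let $E$ be as in Lemma 1(b). Every nonempty open subset of $C_{k\alpha}$ contains some $f_0\in\mathscr S$ such that $|D^kf_0|<\alpha/2$ on a compact set $E_0\subset E$ with $\mu(E_0)>\mu(E)/2$.*

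*Proof.* Take $g\in\mathscr S$ in the open set, an open ball $B\supset E$, and $\eta>0$. Let $\mathscr X$ be the convex set of $\chi\in C_c(B)$ with $0\le\chi\le1$ and $\int_E(1-\chi)d\mu\le\eta$. We claim that there are $u\in C_c^\infty$ and $\chi\in\mathscr X$ with

$$|\partial^\nu u|<\eta\quad(|\nu|<k),\qquad|D^ku+\chi D^kg|<\eta\quad\text{everywhere}. \tag{5}$$

Work in the product of copies of $C_0(R^m)$ indexed by $|\nu|\le k$. If the claim is false, the subspace of vectors $(\partial^\nu u)$ is at positive distance from the convex set of vectors $(0,-\chi D^kg)$. The Hahn–Banach theorem then gives a relation with

$$\Big|\int\chi\,D^kg\cdot dT\Big|\ge1\quad\text{for all }\chi\in\mathscr X.$$

But there is a compact $E'\subset E$ with $|T|(E')=0$ and $\mu(E\setminus E')\le\eta$. If $\chi=1$ on $E'$ and $\chi$ vanishes outside a small neighbourhood of $E'$, the integral is arbitrarily small. This proves the claim.

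Fix a cutoff $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on $B$. By (5),

$$D^k(g+\zeta u)=(1-\chi)D^kg+O(\eta).$$

Put $f_0=(g+\zeta u)/\int(g+\zeta u)$ and $E_0=\{x\in E:\chi(x)\ge3/4\}$. Then $\mu(E\setminus E_0)\le4\eta$, and for small $\eta$ all the requirements hold. ∎

For a given estimator sequence write

$$Q_n(f,t)=P_f(|\gamma_n(Z)-f(Z)|>t).$$

Let $f_0\in\mathscr S$, and suppose that $f_0>p>0$ and $|D^kf_0|<\alpha-\delta$ on a compact set $E_0$, where $\delta>0$. Let $\psi\in C_c^\infty((0,1)^m)$ satisfy

$$\int\psi=0,\qquad\|D^k\psi\|\le\delta,\qquad\int\psi^2\le p/8, \tag{6}$$

and let $\Psi$ be its periodic extension. Put $h=n^{-1/(2k+m)}$ and fix $s\in[0,1)^m$. To each cube $h(s+z+[0,1)^m)$, $z\in\mathbb Z^m$, that meets $E_0$, attach a sign $\theta_z$. Define

$$f_\theta(x)=f_0(x)+\theta_zh^k\Psi(x/h-s)$$

on these cubes, and $f_\theta=f_0$ elsewhere.

**Lemma 3.** *For large $n$, uniformly in $s$ and $\theta$, we have $f_\theta\in\mathscr S$ and $\|f_\theta-f_0\|_1=O(h^k)$. Moreover, for every $\beta\ge0$,*

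$$\max_\theta Q_n(f_\theta,\beta n^{-r})\ge\tfrac16\,\mu\{x\in E_0:|\Psi(x/h-s)|>\beta\}. \tag{7}$$

*The average of the right side over $s$ is $\frac16\mu(E_0)\operatorname{vol}\{|\psi|>\beta\}$.*

*Proof.* For large $n$ the cubes lie in a fixed bounded neighbourhood of $E_0$ on which $f_0>p$ and $|D^kf_0|<\alpha-\delta$. This gives the first assertions, and $f_\theta\ge p/2$ on the cubes.

Suppose that $\theta$ and $\theta'$ differ only at $z$. The $\chi^2$ divergence between $f_\theta$ and $f_{\theta'}$ is at most $8p^{-1}h^{2k+m}\int\psi^2\le1/n$. So the total variation distance between the laws of the two samples is at most $\frac12\sqrt{e-1}<\frac23$.

If $x$ is in the cube $z$ and $|\Psi(x/h-s)|>\beta$, then $|f_\theta(x)-f_{\theta'}(x)|>2\beta n^{-r}$. Hence the two probabilities of an error greater than $\beta n^{-r}$ at $x$ have sum at least $1/3$. Averaging over $\theta$ and integrating in $x$ gives (7). The last assertion is Fubini's theorem. ∎

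**Lemma 4.** *Let $\mathscr F\subset C_{k\alpha}$ be closed, let $O$ be open in $\mathscr F$, and let $c>0$. Suppose that $\limsup_n\sup_{f\in O'}Q_n(f,t_n)>c$ for every nonempty $O'\subset O$ that is open in $\mathscr F$. Then $\{f\in O:Q_n(f,t_n)\to0\}$ is meagre in $\mathscr F$.*

*Proof.* If $f_j\to f$ in $C_{k\alpha}$, then $f_j\to f$ uniformly and the laws of the samples converge in total variation. By Fatou's lemma, $Q_n(\cdot,t)$ is lower semicontinuous. So the sets $\{f\in O:Q_n(f,t_n)\le c\text{ for all }n\ge N\}$ are closed in $O$. By assumption they have empty interior. ∎

To prove Theorem 1(ii), take $E$ from Lemma 1(b) and put $O_p=\{f:\min_Ef>p\}$. Choose $\psi\ne0$ satisfying (6) with $\delta=\alpha/2$. Choose $\beta>0$ such that $v=\operatorname{vol}\{|\psi|>\beta\}>0$. By Lemmas 2 and 3, the assumption of Lemma 4 holds with

$$\mathscr F=C_{k\alpha},\qquad O=O_p,\qquad t_n=\beta n^{-r},\qquad c=v\mu(E)/12.$$

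So (1) holds only on a meagre subset of $O_p$. The union of the sets $O_{1/i}$, $i=1,2,\dots$, is open and dense, and Theorem 1(ii) follows.

For (4), fix a compact $E_0$ with $\mu(E_0)>1/2$, and a nonzero $\psi_0\in C_c^\infty((0,1)^m)$ with integral zero. Any nonempty open set contains some $f_0\in\mathscr S$. Lemma 3 applies to it, with $\psi$ a small positive multiple of $\psi_0$. Take $\beta=n^rt_n$, along a subsequence on which this tends to zero. Then Lemma 4 applies with $O=C_{k\alpha}$ and $c=\operatorname{vol}\{\psi_0\ne0\}/12$. This proves (4).

## § 3. Proof of Theorem 1(i)

Fix a relation with $\mu\ll|T|$. Write $T=a|T|$, where $a(x)=(a_\nu(x))_{|\nu|=k}$ is Borel and $\sum|a_\nu(x)|=1$ everywhere. We identify a vector $a$ with the form $a(y)=\sum a_\nu y^\nu$, so that $a(D)u=a\cdot D^ku$. For $\psi\in C_c^\infty$ put

$$I_h^\psi f(x)=\int\psi(z)\,a(x)\cdot D^kf(x+hz)\,dz.$$

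This is bounded by $\alpha\|\psi\|_1$. Let $\mathscr G$ be the set of $f\in C_{k\alpha}$ such that

$$I_h^\psi f\to0\ \text{ in }L^2(\mu)\text{ as }h\to0,\quad\text{whenever }\int\psi=0. \tag{8}$$

For such $f$, one combination of the derivatives of order $k$ is nearly constant near a typical point. We show first that $\mathscr G$ is large, and then that this single constraint is enough to beat the rate.

**Lemma 5.** *A generic $f\in C_{k\alpha}$ belongs to $\mathscr G$.*

*Proof.* For $|\nu|=k$ let $\Gamma_\nu(\varphi,f)$ be the Leibniz expansion of $\partial^\nu(\varphi f)-\varphi\,\partial^\nu f$. It contains only derivatives of $f$ of order less than $k$. For $\varphi\in C_c^\infty$ and $f\in C^{k-1}$ define

$$\Lambda(\varphi,f)=-\sum_{|\nu|=k}\int\Gamma_\nu(\varphi,f)\,dT_\nu-\sum_{|\nu|<k}\int\partial^\nu(\varphi f)\,dT_\nu. \tag{9}$$

For smooth $f$, (3) gives $\Lambda(\varphi,f)=\int\varphi\,a\cdot D^kf\,d|T|$. By mollification, $|\Lambda(\varphi,f)|\le\alpha\int|\varphi|\,d|T|$ for $f\in C_{k\alpha}$. Hence there is a function $Lf$, with $|Lf|\le\alpha$, such that

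$$\Lambda(\varphi,f)=\int\varphi\,Lf\,d|T|. \tag{10}$$

By (9), the bounded map $L:C_{k\alpha}\to L^2(|T|)$ is weakly continuous. So $f\mapsto\|Lf\|_{L^2(|T|)}$ is lower semicontinuous, and it is therefore continuous at a generic $f$. At such an $f$, the map $L$ is continuous in norm.

The translates $f_z=f(\cdot+z)$ belong to $C_{k\alpha}$ and tend to $f$ as $z\to0$. Hence $Lf_z\to Lf$ in $L^2(|T|)$. Let $\int\psi=0$. The function $F=\int\psi(z)f_{hz}\,dz$ is smooth, and $a\cdot D^kF=I_h^\psi f$. By Fubini's theorem,

$$\int\varphi\,I_h^\psi f\,d|T|=\Lambda(\varphi,F)=\int\psi(z)\Big[\int\varphi\,(Lf_{hz}-Lf)\,d|T|\Big]dz.$$

Thus, with norms in $L^2(|T|)$,

$$\|I_h^\psi f\|\le\|\psi\|_1\sup_{z\in\operatorname{supp}\psi}\|Lf_{hz}-Lf\|\longrightarrow0.$$

Since $I_h^\psi f$ is bounded and $\mu\ll|T|$, (8) follows. ∎

**Lemma 6.** *There is an estimator sequence with $\sup_{C_{k\alpha}}R_n(f)=O(n^{-2r})$ which satisfies (2) for each $f\in\mathscr G$.*

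*Proof.* Fix $\varepsilon>0$. Choose $K_0\in C_c^\infty$ reproducing polynomials of degree less than $k$. After rescaling it to a small enough support, we have

$$\Big|\int K_0(z)f(x+hz)\,dz-f(x)\Big|\le\varepsilon h^k\quad\text{for all }f\in C_{k\alpha},\ x,\ h.$$

The $L^2$ norm of $K_0$ may be very large. We cancel it by a term that contributes no bias in the limit.

For a nonzero form $a$, the functions $a(D)\psi$ with $\psi\in C_c^\infty$ and $\int\psi=0$ are dense in $L^2(R^m)$. Indeed, a function $g$ orthogonal to them is orthogonal to every $a(D)\partial_1\varphi$. So $y_1a(y)\hat g(y)=0$ almost everywhere, and $g=0$.

We can therefore choose $\psi$ with $\int\psi=0$ and $\|K_0+a(D)\psi\|_2<\varepsilon$. The same $\psi$ works for all nearby $a$. By compactness, finitely many $\psi$ suffice for all $a$ with $\sum|a_\nu|=1$. Let $\psi_x$ be the first of them that works for $a(x)$. With $h=n^{-1/(2k+m)}$, put

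$$K(x,z)=K_0(z)+a(x)\cdot D^k\psi_x(z),\qquad\hat f_{n,\varepsilon}(x)=\frac1{nh^m}\sum_{i=1}^nK\Big(x,\frac{X_i-x}h\Big).$$

The kernel is bounded and vanishes for $|z|$ greater than some $\ell$. Constants $C$ below may depend on $\varepsilon$, but not on $f$ or $n$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

Integration by parts gives

$$n^r|E_f\hat f_{n,\varepsilon}(x)-f(x)|\le\varepsilon+|I_h^{\psi_x}f(x)|. \tag{11}$$

The right side is uniformly bounded. For $f\in\mathscr G$, its last term tends to zero in $L^2(\mu)$.

Next write

$$\Delta(x)=n^r\big(\hat f_{n,\varepsilon}(x)-E_f\hat f_{n,\varepsilon}(x)\big)=n^{-1/2}\sum_iY_i(x),$$

where $Y_i(x)$ is $h^{-m/2}K(x,(X_i-x)/h)$ minus its mean. We have $EY_1(x)^2\le M\varepsilon^2$ and $EY_1(x)^4\le Ch^{-m}$. Also $|EY_1(x)Y_1(y)|\le Ch^m$ when $|x-y|>2\ell h$. Expanding fourth moments gives $E\Delta(x)^4\le C$ and

$$\operatorname{Cov}(\Delta(x)^2,\Delta(y)^2)\le n^{-1}EY_1(x)^2Y_1(y)^2+2\big(EY_1(x)Y_1(y)\big)^2.$$

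Consequently

$$\operatorname{Var}\|\Delta\|_\mu^2\le C\big[(nh^m)^{-1}+h^{2m}+(\mu\times\mu)\{|x-y|\le2\ell h\}\big].$$

This tends to zero, because $\mu$ has no atoms by Lemma 1(c). Since $E\|\Delta\|_\mu^2\le M\varepsilon^2$, it follows from (11), with $A=\sqrt M+3$, that

$$P_f\big(\|\hat f_{n,\varepsilon}-f\|_\mu\le A\varepsilon n^{-r}\big)\to1\quad\text{for each }f\in\mathscr G. \tag{12}$$

Now write $\hat f_j=\hat f_{n,1/j}$. Let $J$ be the largest $j\le n$ such that

$$\|\hat f_j-\hat f_i\|_\mu\le2An^{-r}/i\quad\text{for all }i\le j,$$

and put $\gamma_n=\hat f_J$.

Fix $j$ and $f\in\mathscr G$. With probability tending to one, the events in (12) hold for all $\varepsilon=1/i$, $i\le j$. Then $J\ge j$ and $\|\gamma_n-f\|_\mu\le3An^{-r}/j$. Hence $n^r\|\gamma_n-f\|_\mu\to0$ in probability.

For every $f\in C_{k\alpha}$ we also have

$$n^r\|\gamma_n-f\|_\mu\le n^r\|\hat f_1-f\|_\mu+2A.$$

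The fourth moment of the right side is bounded uniformly in $n$ and $f$. This gives the uniform risk bound and, by uniform integrability, (2). ∎

Lemmas 5 and 6 prove Theorem 1(i).

## § 4. Proof of Theorem 2

Let $\mu\ll\lambda$ with $\lambda$ doubling, and keep the notation of § 3. By Lemma 6 and Theorem 1(ii), it suffices to prove that every $f\in C_{k\alpha}$ belongs to $\mathscr G$. We blow up twice.

Fix $f$ and put $S=Lf\,|T|$. By the differentiation theorem for Radon measures [15, Ch. 2], for $\lambda$-almost every $x$ there are a vector $b$ and a number $\sigma$ such that, as $h\to0$,

$$\begin{gathered}|T-b\lambda|(B(x,h))+|S-\sigma\lambda|(B(x,h))=o(\lambda(B(x,h))),\\ \sum_{|\nu|<k}|T_\nu|(B(x,h))=O(\lambda(B(x,h))).\end{gathered} \tag{13}$$

Since $\mu\ll\lambda$ and $\mu\ll|T|$, for $\mu$-almost every $x$ the vector $b$ is a positive multiple of $a(x)$. Fix such an $x$. By doubling, (13) remains true when the radius on the left is multiplied by any constant.

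Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$, and put

$$G_h(z)=h^{-k}(f-P)(x+hz),\qquad\lambda_h(F)=\frac{\lambda(x+hF)}{\lambda(B(x,h))}.$$

Every sequence $h\to0$ has a subsequence along which $G_h\to G$ locally in $C^{k-1}$ and $\lambda_h\to\tau$ vaguely. Here $\|D^kG\|\le\alpha$ and $\tau(B(0,1))\ge1$. Comparing open and closed balls gives $\tau(B(y,2t))\le C^2\tau(B(y,t))$ for all $y$ and $t$. So $\tau$ is doubling.

For $\varphi\in C_c^\infty$ let $\varphi_h(y)=\varphi((y-x)/h)$. Apply (3) to $h^k\varphi_h$. Apply also (9) and (10) to $\varphi_h$, using $\Lambda(\varphi_h,P)=0$ to replace $f$ by $f-P$ in (9). We have

$$\Gamma_\nu(\varphi_h,f-P)(x+hz)=\Gamma_\nu(\varphi,G_h)(z).$$

In both identities the terms with $|\nu|<k$ are $O(h\lambda(B(x,h)))$. Dividing by $\lambda(B(x,h))$ and using (13), we obtain

$$\int b(D)\varphi\,d\tau=0,\qquad\sigma\int\varphi\,d\tau=-\sum_{|\nu|=k}b_\nu\int\Gamma_\nu(\varphi,G)\,d\tau \tag{14}$$

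for all $\varphi\in C_c^\infty$.

By Rademacher's theorem, the derivatives of $G$ of order $k-1$ are differentiable at Lebesgue-almost every point $y$. Fix such a $y$, and let $P_y$ be the Taylor polynomial of $G$ at $y$ of degree $k-1$. The first identity in (14), applied to $\varphi P_y$, allows us to replace $G$ by $G-P_y$ in the second.

As $t\to0$, the functions $t^{-k}(G-P_y)(y+tz)$ converge locally in $C^{k-1}$ to a form $Q$ with $D^kQ=D^kG(y)$. Since $\tau$ is doubling, the measures $\tau(y+t\,\cdot)/\tau(B(y,t))$ converge vaguely along a subsequence to some $\tau'\ne0$. The identities (14) are invariant under this rescaling and pass to the limit. As $Q$ is smooth, they give

$$\sigma\int\varphi\,d\tau'=-\int\big[b(D)(\varphi Q)-\varphi\,b(D)Q\big]d\tau'=b\cdot D^kG(y)\int\varphi\,d\tau'.$$

Therefore $b(D)G=\sigma$ Lebesgue-almost everywhere.

If $\int\psi=0$, then along our subsequence

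$$\int\psi(z)\,b\cdot D^kf(x+hz)\,dz=(-1)^k\int G_h\,b(D)\psi\longrightarrow\int\psi\,b(D)G=0.$$

The original sequence was arbitrary, so $I_h^\psi f(x)\to0$ for $\mu$-almost every $x$. Bounded convergence gives (8), and Theorem 2 is proved.

## § 5. Proof of Theorem 3

Enumerate $\Xi$ as $\xi_1,\dots,\xi_q$, and put $\xi_{j+q}=\xi_j$. Let $k_0$ be the least degree of a nonzero form vanishing on $\Xi$, and let $a$ be such a form. It exists because $m\ge2$. Such forms then exist in every degree $k\ge k_0$.

Let $\phi\ge0$ be a smooth function on the line, of period one and mean one. Fix $\zeta\in C_c^\infty$, supported in $B(0,2)$, with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1)$. For increasing positive integers $N_j$ define

$$\rho_0=1,\qquad\rho_j(x)=\rho_{j-1}(x)\,\phi(N_j\xi_j\cdot x).$$

Put $h_0=1$. We choose $N_1,h_1,N_2,h_2,\dots$ in turn, with $0<h_j\le h_{j-1}/2$, and each $N_j$ so large that the following conditions hold.

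1° $|N_j\xi_j|>3\sum_{i<j}|N_i\xi_i|$.

2° $|\int_B(\rho_j-\rho_{j-1})\,dx|\le4^{-j}\operatorname{vol}B$ for every ball $B$ with radius in $[h_{j-1},3]$.

3° There is a vector function $e_j$ with $\|e_j\|_1\le2^{-j}$ such that, for all $u\in C_c^\infty$,

$$\int a(D)u\;\zeta\,(\rho_j-\rho_{j-1})\,dx=\int e_j\cdot D^{k_0}u\,dx.$$

Condition 2° can be met by periodicity and the Riemann–Lebesgue lemma, which is uniform on compact subsets of $L^1$.

For 3°, note that $a(\xi_j)=0$. So $a(D)$ is a finite sum of operators $\partial_tb(D)$, with $t\perp\xi_j$ and $b$ a form of degree $k_0-1$. For one such term put

$$v=b(D)u,\qquad g=\zeta\rho_{j-1},\qquad w=\xi_j/|\xi_j|^2,\qquad W(x)=N_j^{-1}\Phi(N_j\xi_j\cdot x),$$

where $\Phi$ is a periodic primitive of $\phi-1$. Then $\partial_tW=0$ and $\partial_wW=\phi(N_j\xi_j\cdot x)-1$. The identity $\int\partial_tv\,\partial_w(gW)=\int\partial_wv\,\partial_t(gW)$ yields

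$$\int\partial_tv\;\zeta\,(\rho_j-\rho_{j-1})\,dx=\int W\,(\partial_wv\,\partial_tg-\partial_tv\,\partial_wg)\,dx.$$

Since $W=O(1/N_j)$ and $g$ does not depend on $N_j$, condition 3° can be met.

By 2°, a subsequence of the measures $\rho_j\,dx$ converges vaguely to a periodic measure $\lambda$ with $\lambda(B(0,1))>0$. Put $\mu=\zeta\lambda/\int\zeta\,d\lambda$.

**Lemma 7.** *If $\mu$ is singular, it is $k$-linked for all $k\ge k_0$.*

*Proof.* Summing 3° over $j$ shows that

$$T=a\,\zeta\lambda-\Big(a\zeta+\sum_je_j\Big)dx,$$

with zero lower order terms, is a relation of order $k_0$. Its two parts are mutually singular, so $\mu\ll|T|$. Now use Lemma 1(a). ∎

For Theorem 3 take $\phi(t)=1+\frac12\cos2\pi t$. Choose $h_j$ so small that $\rho_j$ varies by a factor of at most 2 on every ball of radius $3h_j$.

We first check that $\lambda$ is doubling. Let $h_J\le h\le h_{J-1}$, and let $B$ be $B(x,h)$ or $B(x,3h)$. Since $\rho_J\ge2^{-J}$, condition 2° gives

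$$\tfrac23\int_B\rho_J\le\int_B\rho_j\le\tfrac43\int_B\rho_J\quad\text{for all }j\ge J.$$

On $B(x,3h)$ the function $\rho_J$ lies between $\rho_{J-1}(x)/4$ and $3\rho_{J-1}(x)$. Passing to the limit, we get

$$\lambda(B(x,2h))\le Ch^m\rho_{J-1}(x)\le C'\lambda(B(x,h)).$$

Next, by 1°, the sums $\sum\epsilon_iN_i\xi_i$ with $\epsilon_i\in\{0,\pm1\}$ are distinct. Expanding the product shows that, under $\lambda$ on the torus, the functions $\cos(2\pi N_j\xi_j\cdot x)$ are uncorrelated and have mean $1/4$. Under Lebesgue measure on $[0,1]$, the functions $\cos2\pi N_jt$ are uncorrelated and have mean zero.

For $1\le i\le q$, let $A_i$ be the set of real $t$ at which the averages of $\cos2\pi N_jt$, over $j\equiv i\pmod q$, tend to $1/4$. By the strong law for bounded uncorrelated variables, $A_i$ is Lebesgue null, and $\mu$ is carried by

$$E=\{x:\xi_i\cdot x\in A_i\text{ for }i=1,\dots,q\}.$$

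In particular $\mu$ is singular.

For $k<k_0$, Lemma 1(c) shows that $\mu$ is not $k$-linked. For $k\ge k_0$, Lemma 7 shows that it is. Theorem 3 now follows from Theorem 2.

Finally, if $k_0\ge2$, the vectors $\xi_i$ span $R^m$. A Lipschitz curve $c$ satisfies $\xi_i\cdot c'=0$ almost everywhere on $c^{-1}(E)$, for each $i$. So $E$ is purely unrectifiable, as stated in § 1.

## Appendix

We prove Theorem 4. In the construction of § 5 take $m=2$, $\xi_1=(1,0)$, $\xi_2=(0,1)$ and $a(y)=y_1y_2$. Let $\phi$ vanish outside $[\frac13,\frac23]+\mathbb Z$. Then $\mu$ is carried by $E=F_1\times F_2$, where

$$F_i=\{t\in[-2,2]:N_jt\in[\tfrac13,\tfrac23]+\mathbb Z\ \text{ for all }j\equiv i\ (\mathrm{mod}\ 2)\}.$$

On the compact set $F_i$ we have $\cos2\pi N_jt\le-\frac12$ for infinitely many $j$. So $F_i$ is null by the Riemann–Lebesgue lemma, and $\mu$ is 2-linked by Lemma 7.

Let $\mathscr F_0$ consist of the $g\in\mathscr S$ such that $\partial_2g=0$ on $R\times V$ for some open set $V\supset F_2$. It contains suitable product densities. Let $\mathscr F$ be its closure in $C_{2\alpha}$, and choose $p>0$ so that $O=\{f\in\mathscr F:\min_Ef>p\}$ is nonempty.

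Let $O'\subset O$ be nonempty and open in $\mathscr F$, and take $g\in\mathscr F_0\cap O'$. We may assume that $V$ is a finite union of disjoint open intervals $V_l$. Then $g(x)=g_l(x_1)$ on $R\times V_l$. Choose the following smooth functions, all with values in $[0,1]$:

- $\chi_l$, compactly supported in $V_l$ and equal to 1 near $F_2\cap V_l$;
- $\zeta_1$, compactly supported and equal to 1 on $[-3,3]$;
- $w$, supported in $(-3,3)$ and equal to 1 on $F_1$, with $\eta=\int w$ as small as we please.

Put

$$u_l(t)=\zeta_1(t)\int_{-3}^t(t-y)\,w(y)\,g_l''(y)\,dy,\qquad\tilde g(x)=g(x)-\sum_lu_l(x_1)\chi_l(x_2).$$

Then

$$\partial_1^2\tilde g=\Big(1-w(x_1)\sum_l\chi_l(x_2)\Big)\partial_1^2g+O(\eta).$$

The other second derivatives differ from those of $g$ by $O(\eta)$, and they vanish on $E$. For small $\eta$, therefore, $f_0=\tilde g/\int\tilde g$ belongs to $\mathscr F_0\cap O'$ and has $|D^2f_0|<\alpha/2$ on $E$.

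Apply Lemma 3 with $E_0=E$, $\delta=\alpha/2$ and $\psi(x)=\psi_1(x_1)\psi_2(x_2)$. Here $\psi_2=1$ near $[\frac13,\frac23]$, and $\psi_1\ne0$ has integral zero and is small enough for (6). Take $n=N_j^6$ with $j$ even, so that $h=1/N_j$, and use only shifts $s=(s_1,0)$. Then every $f_\theta$ belongs to $\mathscr F_0$, and to $O'$ when $j$ is large.

The average over $s_1$ of the right side of (7) is $\frac16\operatorname{vol}\{|\psi_1|>\beta\}$. For a small $\beta>0$ this is a positive number independent of $O'$. By Lemma 4 and Baire's theorem in $\mathscr F$, every estimator sequence fails to satisfy (1) at some $f\in O$. This proves Theorem 4.
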